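\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\proj}[1]{\vert #1\rangle\langle #1\vert}
\DeclareMathOperator{\Gam}{Gam}

\title{\large\textbf{How Random Must a Target Be for the Shadow Overlap?\\ A Sharp Design Threshold and Bounds for Shallow Random Circuits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shadow overlap compares a laboratory state with a known $n$-qubit target using single-qubit Pauli measurements, $k$ of them in random bases. Its guarantees depend on the relaxation time $\tau$ of a Markov chain defined by the target. Sun, Waite, Bremner, and Ferrie argued that $\tau$ is polynomial for state designs of order $\Theta(n)$, and asked whether anticoncentration is enough. For every fixed $k$, we determine how far the design assumption can be weakened. The critical order is $(0.5876\ldots)n$ for $k=1$ and $2n/((k-1)\log_2 n)$ for $k\ge2$. Any constant factor below it, there are exact designs in which every state has $\tau=\infty$. Any constant factor above it, and up to $t=n$, every exact $t$-design has $\tau=\cO(t\,2^{n/t})$ with high probability, and some designs attain this bound. For $k\ge2$ and fixed $\eta>0$, the bound survives relative error $2^{-(1+\eta)n}$, whereas error $\mathrm{poly}(n)2^{-n}$ permits $\tau=\infty$ at every polynomial order. We also bound $\tau$ without designs. Every constant-depth circuit followed by Haar-random single-qubit gates has polynomial $\tau$ with high probability, already for $k=1$. In one dimension at logarithmic depth, the same argument gives $n^{\cO(\log n)}$. A polynomial bound at that depth remains open.
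\end{abstract}

\tableofcontents

\section{Introduction}
A fidelity test is most useful when its measurements are simple and it needs little information about the target. The shadow overlap of Huang, Preskill, and Soleimanifar~\cite{HPS} uses non-adaptive single-qubit measurements and amplitudes of the target in one basis. It loses a factor in soundness, namely the relaxation time $\tau$ of a random walk on the target's measurement distribution. The scope of the protocol is therefore the set of targets with small $\tau$.

\paragraph{Prior work.}
For Haar-random targets, Ref.~\cite{HPS} proves $\tau=\cO(n^2)$ by routing flows around strings of atypical weight, and the order $\Theta(n)$ is reported in Refs.~\cite{CLSW,CLS}. Other protocols certify all states~\cite{GHO}, or Haar-typical states with constant robustness~\cite{CLSW,CLS}, but they need amplitudes in more than one basis.

Sun, Waite, Bremner, and Ferrie~\cite{SWBF} keep the original access model and ask how much less random the target can be. They argue that state designs of order $t=\Theta(n)$ have polynomial $\tau$ when $k>1$. They assert, without proof, an extension to approximate designs, and apply it to low-depth circuits. They leave open whether random circuits that merely anticoncentrate are covered. In one dimension, anticoncentration occurs at logarithmic depth~\cite{DHB}.

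Our treatment of designs draws on the theory of limited independence. Benjamini, Gurel-Gurevich, and Peled~\cite{BGP} used the classical moment problem to find extremal distributions (see also Ref.~\cite{PYY}). Alon and Nussboim~\cite{AN} studied how much independence makes a random graph connected, and Ref.~\cite{SSS} derives tail bounds from symmetric polynomials. Cho, Oh, and Kim~\cite{COK} separate exact from approximate designs for a different task, multi-shot shadow estimation.

For shallow circuits, the closest results are the expansion inequalities of Eldar and Harrow~\cite{EH} and Crosson and Bowen~\cite{CB}, and the relaxation bound of Bravyi, Gosset, and Liu~\cite{BGL}. The first two bound the probability near a cut, which does not control the flow of single-bit moves across it. The third uses moves as large as the Hamiltonian terms and assumes stoquasticity or a bound on amplitude ratios.

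\paragraph{Contributions.}
Throughout, $k$ is fixed and $n$ is large.
\begin{itemize}
\item \textbf{A sharp design threshold}: We find the order at which all exact designs acquire polynomial $\tau$ with high probability, including its leading constant. For $k\ge2$, the order used in Ref.~\cite{SWBF} can be lowered by a factor $\Theta(\log n)$ and no further.
\item \textbf{The optimal relaxation time}: A constant factor above the threshold and for $t\le n$, the worst exact $t$-design has $\tau=\Theta(t\,2^{n/t})$.
\item \textbf{The required accuracy}: The extension to approximate designs is false unless the error is exponentially small. For $k\ge2$ we find the exact exponent.
\item \textbf{Shallow circuits}: After a layer of Haar-random single-qubit gates, with high probability $\tau$ is polynomial at constant depth in any architecture, and quasipolynomial at logarithmic depth in one dimension.
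\end{itemize}

\subparagraph{Outline.}
Section~\ref{sec:main} states the theorems. Section~\ref{sec:core} describes the protocol and our sufficient condition for fast relaxation, and Section~\ref{sec:disc} discusses limitations. Appendix~\ref{app:slow} constructs the counterexamples, Appendix~\ref{app:fast} treats designs above the threshold, and Appendix~\ref{app:circ} treats circuits.

\section{Main Results}\label{sec:main}
Let $V=\{0,1\}^n$ with addition modulo two, and let $D=2^n$. We identify subsets of $[n]$ with strings. A \emph{move} is a string $a$ with $1\le|a|\le k$, and there are $N=\sum_{r=1}^k\binom nr$ moves. The strings $x+a$ are the \emph{neighbors} of $x$. A target $\ket\psi$ with $\pi(x)=|\psi(x)|^2$ defines the chain
\[
P(x,x+a)=\frac1N\,\frac{\pi(x+a)}{\pi(x)+\pi(x+a)}
\]
on the support of $\pi$, which stays at $x$ with the remaining probability. Its relaxation time $\tau$ is the inverse spectral gap. Ref.~\cite{SWBF} calls this quantity the mixing time.

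An ensemble is an \emph{$\epsilon$-approximate $t$-design} if
\[
(1-\epsilon)\mathcal H_t\preceq\E\,\proj\psi^{\otimes t}\preceq(1+\epsilon)\mathcal H_t,
\]
where $\mathcal H_t$ is the Haar average. It is \emph{exact} if $\epsilon=0$. By partial trace, the condition passes to all lower orders. Let $\mu=0.2938\ldots$ solve $(1+\mu)\log_2(1+\mu)-\mu\log_2\mu=1$, and put
\[
t_1=2\mu n,\qquad t_k=\frac{2n}{(k-1)\log_2n}\quad(k\ge2).
\]
Fix $0<\eta<1/2$. In the results on designs, implied constants may depend on $k$ and $\eta$.

\begin{theorem}[Sharp Design Threshold]\label{thm:threshold}
For all sufficiently large $n$:
\begin{enumerate}
\item[(a)] If $t\le(1-\eta)t_k$, there is an exact $t$-design in which every state has $\tau=\infty$. For each of these targets, some orthogonal state has expected shadow overlap one.
\item[(b)] If $t\ge(1+\eta)t_k$, a state from any exact $t$-design has $\tau=\cO(n^{(k+1)/2})$ with probability $1-2^{-\Omega(t_k)}$.
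\end{enumerate}
\end{theorem}
Exact $2$-designs anticoncentrate. Part (a) therefore shows that anticoncentration of an ensemble gives no bound on $\tau$ by itself. Part (b) follows from the next theorem.

\begin{theorem}[Optimal Relaxation Time above the Threshold]\label{thm:time}
Let $(1+\eta)t_k\le t\le n$. Assume $\epsilon\le2^{-(1+\eta)n}$ if $k\ge2$, and $\epsilon\le2^{-C_0n}$ for a sufficiently large constant $C_0$ if $k=1$. A state from any $\epsilon$-approximate $t$-design satisfies
\[
\tau=\cO\big(t\,2^{n/t}\big)
\]
with probability $1-2^{-\Omega(t)}$. For each such $t$, some exact $t$-design has $\tau=\Omega(t\,2^{n/t})$ with probability $1-2^{-\Omega(t)}$.
\end{theorem}
For $k=1$, the worst case jumps from $\infty$ to $\Theta(n)$ across the threshold. For $k\ge2$ and $t=\beta n/\log_2n$ with $\beta$ fixed, it is $\infty$ when $\beta<2/(k-1)$ and $\Theta(n^{1+1/\beta}/\log n)$ when $\beta>2/(k-1)$.

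\begin{theorem}[Approximate Designs]\label{thm:approx}
For every $t\le D/(2N)$, there is a $(2tN/D)$-approximate $t$-design in which every state has $\tau=\infty$.
\end{theorem}
Thus no polynomial order compensates for an error of $2^{-(1-\eta)n}$. For $k\ge2$, this matches the exponent in Theorem~\ref{thm:time}. Because the design argument needs both high order and very small error, we treat shallow circuits through their light cones.

\begin{theorem}[Shallow Circuits in a Random Local Basis]\label{thm:circ}
Let $\mathcal C$ be any depth-$d$ circuit of two-qubit gates, with $d\ge1$. Let $\ket\psi=(U_1\otimes\dots\otimes U_n)\mathcal C\ket{0^n}$, where the $U_i$ are independent Haar-random single-qubit gates. For $k=1$, with probability $1-\cO(1/n)$:
\begin{enumerate}
\item[(a)] $\tau\le n^{C_d}$ in any architecture, where $C_d$ depends only on $d$;
\item[(b)] $\tau\le2^{\cO(d(d+\log n))}$ if the gates act on nearest neighbors of a line or a ring.
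\end{enumerate}
For larger $k$, the bounds hold with an additional factor $N/n$.
\end{theorem}
A circuit of independent Haar-random gates that touches every qubit absorbs the $U_i$. For such circuits in one dimension, part (b) gives $\tau\le n^{\cO(\log n)}$ at the anticoncentration depth. This is a quasipolynomial version of the statement conjectured in Ref.~\cite{SWBF}. We do not prove the polynomial version.

\section{Shadow Overlap and Conditions for Fast Relaxation}\label{sec:core}
\subsection{Shadow Overlap Procedure}
\paragraph{Procedure.}
On a copy of the laboratory state $\rho$, choose $k$ qubits at random and measure them in random Pauli bases. Measure the others in the $Z$ basis. The $Z$ outcomes determine a conditional state of the target on the chosen qubits. The score $\omega$ is its overlap with the classical shadow of those qubits. Set $\omega=0$ if the target gives the $Z$ outcomes probability zero.

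\paragraph{Analysis.}
One has $\E\omega=\mathrm{Tr}(L\rho)$, where $0\preceq L\preceq I$ and $L\ket\psi=\ket\psi$. The guarantee of Ref.~\cite{HPS} is\footnote{The chain $P$ corresponds to projecting onto the restriction of $\psi$ to each pair $\{x,x+a\}$. Projecting onto its restriction to each $k$-dimensional subcube, as in Ref.~\cite{SWBF}, gives a smaller operator $L$. The inequality therefore holds for both versions.}
\[
1-\tau(1-\E\omega)\le\langle\psi|\rho|\psi\rangle\le\E\omega .
\]
Call $x$ \emph{isolated} if $0<\pi(x)<1$ and all its neighbors have probability zero. In that case $\tau=\infty$. Also, $L$ fixes both $\ket x$ and $\ket\psi$, so it fixes a state orthogonal to $\ket\psi$.

Isolated strings explain the threshold. Moments of order $2m$ allow the $N$ neighbors of a string to vanish together with probability $1/\binom{N+m}{m}$. There are $2^n$ strings, and $t_k$ is the asymptotic solution of $\binom{N+t/2}{t/2}=2^n$. The main work is to show that no larger obstruction survives beyond this order.

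For any weights $z$ proportional to $\pi$, the variational formula for the gap gives
\begin{equation}\label{eq:var}
\tau=\sup_f\frac{2\min_c\sum_xz_x(f(x)-c)^2}{\cE(f)},\qquad
\cE(f)=\sum_x\E_a\,\frac{z_xz_{x+a}}{z_x+z_{x+a}}\big(f(x)-f(x+a)\big)^2 .
\end{equation}
Here $f$ is real and nonconstant on the support, $a$ is a uniform move, and pairs of total weight zero contribute nothing.

\subsection{The Core Property}
The $k$-Generalized Local Escape Property of Ref.~\cite{SWBF} requires every string to have a constant fraction of neighbors of typical weight. We ask only that a well-connected core can be reached in boundedly many steps. Let $(Af)(x)=\E_af(x+a)$, and let $Z$ denote multiplication by $z$.

\begin{definition}[Core Property]\label{def:core}
Fix constants $\delta,c_*>0$ and integers $R,s\ge1$. Given weights $z$, put
\begin{gather*}
W_0=\{x:\delta\le z_x\le1/\delta\},\qquad W_1=\{x:(A+A^2)\one_{W_0^c}(x)\le1/16\},\\
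K=\Big\{x\in W_0:\ \sum_{j=0}^RA^j\one_{W_1^c}(x)\le1/4\Big\}.
\end{gather*}
The weights have the \emph{core property with height $H$} if the following hold at every point of $V$:
\begin{itemize}
\item \textbf{Bounded weights}: $z\le H$ and $Az\le32$;
\item \textbf{Sparse defects}: $\sum_{j=R}^{2R}A^j\one_{W_1^c}\le1/16$;
\item \textbf{Access}: $\sum_{j=1}^s(AZ)^j\one_K\ge c_*$.
\end{itemize}
\end{definition}

\begin{lemma}[Relaxation]\label{lem:core}
The core property implies $\tau=\cO(H+n)$, with a constant depending only on $k,\delta,c_*,R,s$.
\end{lemma}

Write $\Gam(b)$ for the law of a sum of $b$ independent exponential variables of mean one.

\begin{prop}[Designs Have a Core]\label{prop:core}
Under the hypotheses of Theorem~\ref{thm:time}, let $z=\Xi\pi$, where $\Xi\sim\Gam(D)$ is independent of $\psi$. With probability $1-2^{-\Omega(t)}$, these weights have the core property with height $t\,2^{n/t}$ and constants depending only on $k$ and $\eta$.
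\end{prop}
Both statements are proved in Appendix~\ref{app:fast}. Since $t\,2^{n/t}\ge n$, they give the upper bound of Theorem~\ref{thm:time}.

\section{Discussion}\label{sec:disc}
Our results concern $\tau$, and hence certification and the fidelity interval of Section~\ref{sec:core}. They do not give additive-error fidelity estimation for arbitrary laboratory states. The counterexamples defeat the shadow overlap as defined in Refs.~\cite{HPS,SWBF}. We do not claim that they defeat every postprocessing of the same data, or that shallow circuits prepare them.

When a shallow circuit is known, its output can also be certified by measuring a parent Hamiltonian. Theorem~\ref{thm:circ} concerns the original test, which uses two amplitude queries per copy and no circuit description. The random basis is necessary there, since a product of Bell pairs has $\tau=\infty$ for $k=1$.

Three questions remain: a polynomial bound for random circuits of logarithmic depth, the optimal design error for $k=1$, and the threshold when $k$ grows with $n$.

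\appendix
\section{Designs with an Isolated String}\label{app:slow}
Write $\E_0$ for expectation when the weights $(z_x)$ are independent exponential variables of mean one. For a Haar-random state, $z=\Xi\pi$ has exactly this law. In all constructions we discard sets of states of probability zero.

\subsection{Moment Matching}
We normalize the Laguerre polynomials by
\begin{equation}\label{eq:lag}
\cL_{b,m}(y)=\frac{L_m^{(b)}(y)}{\binom{b+m}{m}}=\sum_{i=0}^m\binom mi\frac{(-y)^i}{(b+1)\cdots(b+i)} .
\end{equation}

\begin{lemma}\label{lem:lag}
Let $Y\sim\Gam(b)$, $m\ge1$, and $v\ge0$.
\begin{enumerate}
\item[(a)] We have $\cL_{b,m}(y-v)\ge1$ for $y\le v$, and $\E\,\cL_{b,m}(Y-v)^2\le e^{4\sqrt{mv}}/\binom{b+m}m$, with equality for $v=0$.
\item[(b)] Some law on $[0,\infty)$ has the moments of $Y$ up to order $2m$ and has mass $1/\binom{b+m}m$ at zero.
\end{enumerate}
\end{lemma}
\begin{proof}
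The first claim follows from~\eqref{eq:lag}. We use the standard identities~\cite[Ch.~18]{DLMF}
\[
\E\,L_i^{(b-1)}(Y)L_j^{(b-1)}(Y)=\delta_{ij}\binom{j+b-1}{j},\qquad
L_m^{(b)}(y-v)=\sum_{j=0}^mL_j^{(b-1)}(y)L^{(0)}_{m-j}(-v).
\]
For $j\le m$, we have $1\le L_j^{(0)}(-v)\le\sum_i(mv)^i/(i!)^2\le e^{2\sqrt{mv}}$. Together with $\sum_{j\le m}\binom{j+b-1}j=\binom{b+m}m$, this proves (a).

For (b), take the Gauss--Radau rule with a node at zero~\cite{Gautschi}. It has positive weights, it is exact up to degree $2m$, and its other nodes are the $m$ positive zeros of $L_m^{(b)}$. Applying it to $\cL_{b,m}^2$ gives the mass at zero.
\end{proof}

\begin{lemma}\label{lem:design}
Let $z\ge0$ be a nonzero random vector whose mixed moments of total degree at most $t$ agree with those under $\E_0$. Put $\Sigma=\sum_xz_x$, and reweight the law of $z$ by $\Sigma^t/\E\Sigma^t$. With independent uniform phases $\varphi_x$, the states $\Sigma^{-1/2}\sum_x\sqrt{z_x}e^{i\varphi_x}\ket x$ form an exact $t$-design.
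\end{lemma}
\begin{proof}
Let $\ket g=\sum_x\sqrt{z_x}e^{i\varphi_x}\ket x$. The moment operator of the ensemble is $\E\proj g^{\otimes t}/\E\Sigma^t$, computed before reweighting. After the phase average, each entry of the numerator is zero or a moment of $z$ of degree $t$. We may therefore replace $\E$ by $\E_0$. Then $g$ is a complex Gaussian vector, whose direction is Haar distributed and independent of $\Sigma$.
\end{proof}

The next lemma is an elementary case of the extremal problem for the AND function studied in Ref.~\cite{BGP}.

\begin{lemma}\label{lem:bits}
If $0<p<1$ and $pM\ge t+1$, there are $M$ Bernoulli$(p)$ bits that are $t$-wise independent and never all zero.
\end{lemma}
\begin{proof}
Let $\nu$ be the product law. For $I\subseteq[M]$ of size $t+1$, the signed measure $\sigma_I(\xi)=(-1)^{|\xi|}\one[\xi\subseteq I]$ integrates every function of at most $t$ bits to zero. Average over uniform $I$, and put $\nu'=\nu-\nu(0)\,\E_I\sigma_I$. Then $\nu'$ has the required marginals, and $\nu'(0)=0$. For $|\xi|=j$,
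\[
|\E_I\sigma_I(\xi)|=\binom{t+1}j\Big/\binom Mj\le\Big(\frac{t+1}M\Big)^j\le p^j\le\frac{\nu(\xi)}{\nu(0)} .
\]
Hence $\nu'\ge0$.
\end{proof}

\subsection{Exact Designs}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Greedily choose $M=\lfloor D/(N+1)^2\rfloor$ centers at pairwise distance greater than $2k$. Let $Y_j$ be the total weight of the neighbors of center $j$. Under $\E_0$, the $Y_j$ are independent $\Gam(N)$ variables. They are independent of the proportions in which they are divided among the neighbors, and of all other weights. We change only the joint law of the $Y_j$.

Let $m=\lceil t/2\rceil$ and $p=1/\binom{N+m}m$. Since $t\le(1-\eta)t_k$, Stirling's formula gives $p\ge2^{-(1-\Omega(1))n}$. Thus $pM\ge t+1$ for large $n$. Take bits $\xi_j$ from Lemma~\ref{lem:bits}, and set $Y_j=0$ when $\xi_j=1$. Draw the other $Y_j$ independently from the law of Lemma~\ref{lem:lag}(b), conditioned to be nonzero.

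The new $Y_j$ are $t$-wise independent and have the correct moments up to order $t$. All moments of $z$ of degree at most $t$ are therefore unchanged, and Lemma~\ref{lem:design} gives an exact $t$-design. Every center has positive weight and some $Y_j$ vanishes. Hence every state of the design has an isolated string.
\end{proof}

\subsection{Approximate Designs}
\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Choose $x$ uniformly, and let $\Pi_x$ project onto the basis states that are not neighbors of $x$. Draw a Haar-random state in the range of $\Pi_x$. Then $x$ is isolated. The moment operator is $\gamma\,\E_x[\Pi_x^{\otimes t}]\,\mathcal H_t$, where
\[
1\le\gamma=\prod_{i=0}^{t-1}\frac{D+i}{D-N+i}\le\frac1{1-tN/D}\le1+\frac{2tN}D .
\]
The operator $\E_x\Pi_x^{\otimes t}$ commutes with $\mathcal H_t$. It is diagonal, and a union bound puts its entries in $[1-tN/D,1]$. The claim follows.
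\end{proof}

\section{Bounding the Relaxation Time of Designs}\label{app:fast}
\subsection{The Core Property Implies Fast Relaxation}
For $W\subseteq V$, let
\[
\cD_W(f)=\sum_x\E_a\,\one_W(x)\one_W(x+a)\big(f(x)-f(x+a)\big)^2 .
\]
Let $X_j$ be the sum of the first $j$ terms of a sequence of independent uniform moves. We fill in the defects of $W$ by taking medians.

\begin{lemma}\label{lem:median}
Fix $W\subseteq V$ and $R\ge1$, and let $g(x)$ be a median of $f(x+X_R)$. Put
\[
W'=\Big\{\sum_{j=R}^{2R}A^j\one_{W^c}\le\tfrac1{16}\Big\},\qquad W''=\Big\{\sum_{j=0}^{R}A^j\one_{W^c}\le\tfrac14\Big\}.
\]
Then $\cD_{W'}(g)\le8(2R+1)^2\cD_W(f)$ and $\sum_{x\in W''}(f(x)-g(x))^2\le4R^2\cD_W(f)$.
\end{lemma}
\begin{proof}
Let $x$ and $y=x+a$ lie in $W'$, and let $X'$ be an independent copy of $X$. Consider the path of $2R+1$ moves
\[
x+X_R,\ x+X_R+X'_1,\ \dots,\ x+X_R+X'_R,\ y+X_R+X'_R,\ y+X_{R-1}+X'_R,\ \dots,\ y+X'_R .
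\]
It leaves $W$ with probability at most $1/8$. Suppose $g(x)\ge g(y)$, the other case being symmetric. With probability at least $1/4$, both $f(x+X_R)\ge g(x)$ and $f(y+X'_R)\le g(y)$. So with probability at least $1/8$, the path stays in $W$ and $f$ changes along it by at least $|g(x)-g(y)|$.

By Cauchy--Schwarz, $(g(x)-g(y))^2$ is at most $8(2R+1)$ times the expected sum of squared increments of $f$ over the steps inside $W$. Sum over all $x$ and average over $a$. By translation invariance, each step contributes $\cD_W(f)$.

For $x\in W''$, the path $x,x+X_1,\dots,x+X_R$ stays in $W$ with probability at least $3/4$. Also $|f(x)-f(x+X_R)|\ge|f(x)-g(x)|$ with probability at least $1/2$. Both events hold with probability at least $1/4$, and the same summation proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
We first record a bound for uniform weights. Let $i\in S\subseteq[n]$. In each pair $\{a,a+e_i\}$ with $i\notin a$ and $|a|=k-1$, one member is a move that meets $S$ in an odd number of positions. Hence $\Pr_a[|a\cap S|\text{ odd}]\ge\binom{n-1}{k-1}/N=\Omega(1/n)$. Fourier expansion gives
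\begin{equation}\label{eq:unif}
\sum_x(g(x)-\bar g)^2\le\cO(n)\,\cD_V(g),
\end{equation}
where $\bar g$ is the uniform mean of $g$.

Apply Lemma~\ref{lem:median} to $f$ with parameters $(W_0,1)$ to obtain $g_1$. Apply it to $g_1$ with parameters $(W_1,R)$ to obtain $g_2$. In the first application $W'=W_1$, and in the second $W'=V$ by the sparse defects condition. In both, $K\subseteq W''$, using $K\subseteq W_0\cap W_1$ for the first. Also $\cD_{W_0}(f)\le(2/\delta)\cE(f)$.

Put $c=\bar g_2$ and write $f-c=(f-g_1)+(g_1-g_2)+(g_2-c)$. The lemma and~\eqref{eq:unif} give
\begin{equation}\label{eq:oncore}
\sum_{x\in K}z_x(f(x)-c)^2\le\delta^{-1}\sum_{x\in K}(f(x)-c)^2\le\cO(n)\,\cE(f).
\end{equation}
By the access condition,
\[
c_*\sum_xz_x(f(x)-c)^2\le\sum_{j=1}^sN^{-j}\sum_{x_0,\dots,x_j}z_{x_0}\cdots z_{x_j}\one_K(x_j)\,(f(x_0)-c)^2,
\]
where the inner sum is over walks of $j$ moves. Now use
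\[
(f(x_0)-c)^2\le(s+1)\Big[(f(x_j)-c)^2+\sum_{i=1}^j(f(x_i)-f(x_{i-1}))^2\Big].
\]
In each resulting term, sum out the unused vertices from the ends of the walk, dropping $\one_K$ from the increment terms. Each vertex costs a factor at most $32$, because $Az\le32$. The terminal terms are bounded by~\eqref{eq:oncore}. Each increment term is at most a constant times
\[
\sum_x\E_a\,z_xz_{x+a}(f(x)-f(x+a))^2\le2H\,\cE(f).
\]
Equation~\eqref{eq:var} now gives $\tau=\cO(H+n)$.
\end{proof}

\subsection{Polynomial Certificates}
We begin the proof of Proposition~\ref{prop:core}. Let $t_0=\lceil(1+\eta)t_k\rceil\le t$. Every monomial in $z=\Xi\pi$ of degree at most $t$ has mean within a factor $1\pm\epsilon$ of its mean under $\E_0$. For a polynomial $Q$, let $Q^+$ be obtained by taking the absolute values of its coefficients.

A \emph{certificate} for an event is a polynomial of degree at most $t$ that is nonnegative for $z\ge0$ and at least one on the event. Any certificate $Q$ gives
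\begin{equation}\label{eq:cert}
\Pr[\text{event}]\le\E_0Q+\epsilon\,\E_0Q^+ .
\end{equation}
Call an event \emph{negligible} if its probability is at most $2^{-(1+\Omega(1))n}$. We will exclude only $2^n\mathrm{poly}(n)$ negligible events, at a total cost of $2^{-\Omega(n)}$.

For $H=t\,2^{n/t}$, the certificates $(z_x/H)^t$ and a union bound give
\[
\Pr[\max_xz_x>H]\le2\,t!/t^t=2^{-\Omega(t)} .
\]
All remaining certificates have degree at most $t_0$.

Put $\gamma=10^{-4}$. By Lemma~\ref{lem:lag}(a), there are absolute constants $m_0$ and $\delta>0$ such that
\[
p(z)=\cL_{1,m_0}(z-\delta)^2+\delta z
\]
has $\E_0p\le\gamma$. We use this $\delta$ in Definition~\ref{def:core}, so $p(z_x)\ge\one_{W_0^c}(x)$. Set $y_x=p(z_x)-\E_0p$ and $d_0=2\deg p$.

\subsection{The Case \texorpdfstring{$k\ge2$}{k at least 2}}
We write $\|\cdot\|_q$ for the $L^q$ norm under $\E_0$, and $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for vector norms. We need two tools.

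\paragraph{Moment test.}
Let $Q$ have degree at most a constant $d$, and let $q$ be the largest even integer with $qd\le t_0$. Suppose that, for a constant $\alpha$,
\begin{equation}\label{eq:test}
\|Q\|_q=\cO(n^{-\alpha}),\qquad\|Q^+\|_q=\cO(1),\qquad(1+\eta)\alpha>(k-1)d/2 .
\end{equation}
Then $\{|Q|\ge c\}$ is negligible for every constant $c>0$. Indeed, $q=\cO(n/\log n)$, so applying~\eqref{eq:cert} to $(Q/c)^q$ gives the bound $2^{o(n)}(n^{-\alpha q}+\epsilon)$. Finally, $q\log_2n\ge2(1+\eta)n/((k-1)d)-o(n)$.

\paragraph{Local polynomials.}
Fix constants $d$ and $\varrho$. Suppose that each polynomial $h_u$ has degree at most $d$, has absolute coefficient sum $\cO(1)$, and involves only weights within distance $\varrho$ of $u$. For a deterministic vector $w$ and $2\le q\le n$,
\begin{equation}\label{eq:local}
\Big\|\sum_uw_u(h_u-\E_0h_u)\Big\|_q=\cO(n^{d+\varrho})\,|w|_2 .
\end{equation}
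To see this, note that each $h_u$ has bounded variance and is independent of all but $\cO(n^{2\varrho})$ of the others. The $L^2$ norm is therefore $\cO(n^\varrho)|w|_2$. The sum is a polynomial of degree at most $2d$ in real Gaussian variables. Gaussian hypercontractivity~\cite{Janson} bounds its $L^q$ norm by $(q-1)^d$ times its $L^2$ norm.

The polynomials $h_u^+$ satisfy the same hypotheses and have bounded means. This will supply the second condition in~\eqref{eq:test}.

\paragraph{Step 1: neighborhood averages.}
For $T\subseteq V$ with $|T|\ge N/2$, let $Q=|T|^{-1}\sum_{v\in T}z_v-1$. Bernstein's inequality gives, for $2\le q\le n$,
\begin{equation}\label{eq:bern}
\|Q\|_q=\cO\big(\sqrt{q/N}\big)=\cO(n^{-(k-1)/2}).
\end{equation}
Since $Q^+=Q+2$, the moment test applies with $d=1$. Any fixed deviation of this average from one is thus negligible. In particular, we may assume $Az\le2$ everywhere.

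\paragraph{Step 2: sparse defects.}
If $x\notin W_1$, then $(A+A^2)y(x)>1/16-2\gamma>1/20$. Hence
\[
\chi(x):=400\big((A+A^2)y(x)\big)^2\ge\one_{W_1^c}(x).
\]
These polynomials are local, with degree $d_0$ and radius $2k$. Since $|(A+A^2)\one_{\{x\}}|_2\le2/\sqrt N$, independence and hypercontractivity give $\|\chi(x)\|_2=\cO(1/N)$.

Fix $R\le j\le2R$. If $2j$ moves sum to zero, they involve at most $kj$ coordinates. Therefore
\[
|A^j\one_{\{x\}}|_2^2=\Pr[X_{2j}=0]=\cO(n^{-kR}).
\]
By~\eqref{eq:local}, $Q=A^j\chi(x)-\E_0\chi(x)$ satisfies~\eqref{eq:test} with $d=d_0$ and $\alpha=kR/2-d_0-2k$, once the constant $R$ is large enough. Fix such an $R$. Taking $c=1/(32(R+1))$ proves the sparse defects condition.

\paragraph{Step 3: access.}
The polynomial
\[
\kappa(x)=1-p(z_x)-4\sum_{j=0}^RA^j\chi(x)
\]
satisfies $\kappa\le\one_K$. It has degree at most $d_0$ and radius $(R+2)k$.

Let $r$ be a constant to be chosen last, and put $s=r+R+3$. Fix $x$. An \emph{outward walk} $x=x_0,\dots,x_s$ flips, at each step, a uniformly random set of $k$ previously unused coordinates. Averaging over this walk only, define for $u$ at distance $kr$ from $x$
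\[
w_u=\E_{\rm walk}\big[z_{x_1}\cdots z_{x_r}\one[x_r=u]\big],\qquad
h_u=\E_{\rm walk}\big[z_{x_{r+1}}\cdots z_{x_{s-1}}\kappa(x_s)\mid x_r=u\big].
\]
The walk is Markov, and a fraction $1-o(1)$ of all walks of $s$ moves are outward. Since $z\one_K\ge\delta\kappa$,
\begin{equation}\label{eq:access}
(AZ)^s\one_K(x)\ge\frac\delta2\sum_uw_uh_u .
\end{equation}
The $h_u$ are local, with degree at most $d_1=R+2+d_0$ and radius $\varrho=(2R+5)k$. Neither number depends on $r$. By Cauchy--Schwarz and $\|\chi(v)\|_2=o(1)$, we have $\E_0h_u\ge1-\gamma-o(1)\ge0.9$.

Apply Step 1 with deviation $1/(2r)$ to all sets $\{v+a:|a|=k,\ a\cap I=\emptyset\}$ with $v\in V$ and $|I|\le kr$. This gives $|w|_1\ge(1-1/(2r))^r\ge1/2$. It remains to show that $|Q|\ge0.1$ is negligible for
\[
Q=\sum_uw_u(h_u-\E_0h_u),
\]
because the right side of~\eqref{eq:access} is then at least $\delta/6$.

We first bound the moments of $w$. Reveal the spheres of radii $k,2k,\dots,rk$ around $x$ in order. At each stage, the conditional Minkowski inequality and~\eqref{eq:bern} cost a factor at most two. Thus $\||w|_1\|_q\le2^r$.

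The vertices of an outward walk are distinct, and $\|z_v\|_q\le q$. Hence $\|w_u\|_q\le q^r/\binom n{kr}$. For $q=\Theta(n/\log n)$, it follows that
\[
\||w|_\infty\|_q\le q^r\binom n{kr}^{1/q-1}=\cO(n^{-(k-1)r}).
\]
Since $|w|_2^2\le|w|_1|w|_\infty$, Cauchy--Schwarz gives $\||w|_2\|_q=\cO(n^{-(k-1)r/2})$.

The vector $w$ involves only weights at distance at most $rk$ from $x$. The $h_u$ involve only weights at distance at least $(r+1)k$. We may therefore condition on $w$ and apply~\eqref{eq:local}, obtaining
\[
\|Q\|_q=\cO(n^{-\alpha}),\qquad\alpha=(k-1)r/2-d_1-\varrho .
\]
The degree of $Q$ is at most $d=r+d_1$. As $r$ grows, $\alpha/d$ tends to $(k-1)/2$. The last condition in~\eqref{eq:test} therefore holds for a large constant $r$. The same estimate for $h_u^+$, together with $\||w|_1\|_q\le2^r$, gives $\|Q^+\|_q=\cO(1)$. This proves Proposition~\ref{prop:core} for $k\ge2$.

\subsection{The Case \texorpdfstring{$k=1$}{k=1}}
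Now $n/2\le t_0\le n$. Every certificate below has $\E_0Q^+=2^{\cO(n)}$. For large $C_0$, the error term in~\eqref{eq:cert} is therefore at most $2^{-2n}$.

\paragraph{Step 1: neighborhood averages.}
The certificate $(Az(x)/32)^{t_0}$ has mean at most $16^{-t_0}\le2^{-2n}$ under $\E_0$. So we may assume $Az\le32$.

Let $s$ be a constant, fixed in Step 3. Put $b=n-s$ and $m=\lfloor t_0/2\rfloor$. By the definition of $\mu$, we have $\binom{b+m}m\ge2^{(1+\Omega(1))n}$. If $Y$ is the sum of any $b$ given weights, $\cL_{b,m}(Y-\sigma n)^2$ is a certificate for $Y\le\sigma n$. By~\eqref{eq:lag}, its coefficients are dominated by those of $(1+(Y+\sigma n)/b)^{2m}$, which has mean $2^{\cO(n)}$. Lemma~\ref{lem:lag}(a) shows that the event is negligible for a small constant $\sigma>0$. We may thus assume that any $n-s$ neighbors of any string have total weight at least $\sigma n$.

\paragraph{Step 2: sparse defects.}
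We claim that there is an integer constant $B$ such that $|T\setminus W_0|>4\gamma|T|$ is negligible for each fixed $T$ with $|T|\ge Bn$.

Split $T$ into $M$ groups of a constant size $g$, leaving fewer than $g$ strings over. For a group $G$, let $Q_G=(\gamma g)^{-2}(\sum_{v\in G}y_v)^2$. Then $\E_0Q_G\le C/g$ and $\E_0Q_G^+\le C$ for an absolute constant $C$. Moreover, $Q_G\ge1$ whenever $|G\setminus W_0|\ge2\gamma g$. On the event in question, at least $\gamma M$ groups have this property.

Put $q=\lfloor t_0/d_0\rfloor$. Let $Q$ be $(2/\gamma)^q$ times the average of $\prod Q_G$ over all sets of $q$ groups. If $\gamma M\ge2q$, then $Q$ is a certificate for the event, and $\E_0Q\le(2C/(\gamma g))^q$. Choose $g$ to make this at most $2^{-2n}$, and then choose $B$ so that $\gamma M\ge2q$. This proves the claim.

Apply the claim to all Hamming spheres of radii $2,\dots,6$. The law of $X_j$ is within $o(1)$ of uniform on the sphere of radius $j$, so $A^j\one_{W_0^c}\le5\gamma$ for $2\le j\le6$. Since $\one_{W_1^c}\le16(A+A^2)\one_{W_0^c}$,
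\[
A^j\one_{W_1^c}\le160\gamma=0.016\qquad(1\le j\le4).
\]
The sparse defects condition follows with $R=2$. From $\one_{K^c}\le\one_{W_0^c}+4\sum_{j=0}^2A^j\one_{W_1^c}$, we also obtain
\begin{equation}\label{eq:AK}
A\one_{K^c}\le A\one_{W_0^c}+0.192 .
\end{equation}

\paragraph{Step 3: access.}
Put $s=B+1$, and consider a path $x_0,\dots,x_{s-1}$ that flips distinct coordinates. Two distinct strings share at most two neighbors, so the neighborhoods of the path cover $sn-\cO(1)$ strings. Apply the claim of Step 2 to all these unions. Every such path then contains an $x_i$ with $A\one_{W_0^c}(x_i)\le5\gamma$. By~\eqref{eq:AK}, this vertex has $AZ\one_K(x_i)\ge\delta/2$.

Give a walk from $x_0=x$ the weight $n^{-(s-1)}z_{x_1}\cdots z_{x_{s-1}}$. By Step 1, the paths just considered have total weight at least $\sigma^{s-1}$. Sum over the possible positions $i$, and use $Az\le32$ to sum out the later vertices. This gives
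\[
\frac\delta2\,\sigma^{s-1}\le32^s\sum_{i=0}^{s-1}(AZ)^{i+1}\one_K(x),
\]
which completes the proof of Proposition~\ref{prop:core}.

\subsection{A Matching Lower Bound}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:time}]
Every target other than a basis state has $\tau\ge n/k$. Indeed, take $f(x)=x_i$ for a bit with mean $v\in(0,1)$ under $\pi$. A move flips this bit with probability at most $k/n$. Superadditivity of the harmonic mean gives $\cE(f)\le2(k/n)v(1-v)$ for $z=\pi$, and~\eqref{eq:var} applies.

Put $t'=t+2$ and $H'=t'2^{n/t'}/(4e^2)=\Theta(t\,2^{n/t})$. If $H'<t'+1$, the bound $\tau\ge n/k$ suffices. Assume $H'\ge t'+1$, which implies $t'<n$.

Define a signed measure $\lambda$ on $[0,t'+1)$ as follows. For $0\le u<1$ and $j\in\{0,\dots,t'\}$, its density at $u+j$ is
\[
\prod_{0\le i\le t',\ i\ne j}\frac{H'-u-i}{j-i}.
\]
Lagrange interpolation gives $\int Q\,d\lambda=Q(H')$ whenever $\deg Q\le t'$. The density has absolute value at most $(2eH'/t')^{t'}=2^n(2e)^{-t'}$. With $p=2^{t'-n}/e$, the measure
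\[
e^{-z}dz-p\lambda+p\,\delta_{H'}
\]
is therefore a probability law. It has the exponential moments up to order $t'$ and an atom of mass $p$ at $H'$.

Since $pD\ge t'+1$, Lemma~\ref{lem:bits} lets us draw $D$ weights from this law, $t'$-wise independently, so that at least one equals $H'$. Lemma~\ref{lem:design}, applied at order $t$, gives an exact $t$-design. Because we matched two extra moments, the reweighted total $\Sigma$ has mean and variance $D+t$. By Chebyshev's inequality, with probability $1-\cO(1/D)$ some string has $\pi(x)\ge H'/(2D)$.

Proposition~\ref{prop:core} applies to this design, and $\Xi\ge D/2$ with probability $1-\cO(1/D)$. With probability $1-2^{-\Omega(t)}$, we therefore also have $\pi(x)\le1/2$ and $A\pi(x)\le64/D$. Taking $f=\one_{\{x\}}$ in~\eqref{eq:var} gives
\[
\tau\ge\frac{\pi(x)(1-\pi(x))}{A\pi(x)}\ge\frac{H'}{256}.\qedhere
\]
\end{proof}

\section{States Prepared by Shallow Circuits}\label{app:circ}
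\subsection{Overview and Light Cones}
Auxiliary notation in this appendix is independent of the earlier proofs. Partition the input qubits into \emph{cells}, and let $B_j$ be the forward light cone of cell $j$. Suppose that $|B_j|\le\ell$, and that each $B_j$ meets at most $\Delta$ of the cones, including itself. Put $\Lambda=n2^\ell$. We prove that for $k=1$, with probability $1-\cO(1/n)$,
\begin{equation}\label{eq:cone}
\tau\le\Lambda^{\cO(\Delta\ell)} .
\end{equation}
This implies Theorem~\ref{thm:circ}. Single-qubit cells give $\ell\le2^d$ and $\Delta\le4^d$. On a line or a ring, intervals of length between $2d$ and $4d$ give $\ell\le6d$ and $\Delta\le3$ (use one cell if $n<2d$). For larger $k$, the form $\cE$ is at least $n/N$ times its value for $k=1$.

For a set $I$ of cells, let $\cF_I(x)$ be the subcube of strings that agree with $x$ outside $\bigcup_{j\in I}B_j$. We first show that a set of small probability must split many of the subcubes $\cF_j(x)$ through its points. We then show that too few of these subcubes contain a steep drop in amplitude to block all the exits.

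\subsection{Small Sets Split Many Subcubes}
\begin{lemma}\label{lem:split}
With probability $1-\cO(1/n)$, the distribution $\pi$ has full support and the following holds. For every $S\subseteq V$ with $\pi(S)=\Lambda^{-J}\le1/2$,
\[
\E_{x\sim\pi(\cdot\mid S)}\,\#\{j:\cF_j(x)\not\subseteq S\}\ge\frac{1+J}{150}.
\]
\end{lemma}
\begin{proof}
For a Haar-random qubit state $u$ and any qubit density matrix $\rho$, convexity gives $\E\langle u|\rho|u\rangle^{-1/2}\le\int_0^1v^{-1/2}dv=2$. Now let $\varphi$ be a unit vector on $b$ qubits, and let $u$ be a Haar-random product state. Projecting one qubit at a time gives $\E|\langle u|\varphi\rangle|^{-1}\le2^b$. In particular, $\pi$ has full support almost surely.

Let $\Sigma_I=\sum_x\pi(\cF_I(x))^{3/2}\pi(x)^{-1/2}$. Condition on the rotations outside the cones of $I$. This fixes the mass of each subcube, so the preceding bound gives $\E\Sigma_I\le4^{\ell|I|}$. By Markov's inequality, $\Sigma_I\le\Lambda^{2|I|}$ for all $I$, except with probability at most $\sum_{I\ne\emptyset}n^{-2|I|}=\cO(1/n)$.

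Let $\mathcal U=(\bigotimes_iU_i)\mathcal C$ and $\ket{\psi_y}=\mathcal U\ket y$. If $y$ is supported in the cells $I$, then $\psi_y$ is obtained from $\psi$ by a unitary on their cones. Hence $|\psi_y(x)|^2\le\pi(\cF_I(x))$, and H\"older's inequality gives
\[
\sum_{x\in S}|\psi_y(x)|^2\le\pi(S)^{1/3}\Sigma_I^{2/3}\le\pi(S)^{1/3}\Lambda^{4|I|/3}.
\]
Let $\phi=\one_S\psi/\sqrt{\pi(S)}$ and $m=\lfloor J/14\rfloor$. At most $\Lambda^m$ strings $y$ touch $m$ or fewer cells. The total weight of $\phi$ on the corresponding $\psi_y$ is at most
\[
\Lambda^{7m/3}\pi(S)^{1/3}\le\pi(S)^{1/6}<0.9 .
\]
Let $\Pi_j$ project onto the span of those $\psi_y$ for which $y$ touches cell $j$. It follows that
\[
\sum_j\|\Pi_j\phi\|^2\ge\frac{m+1}{10}\ge\frac{1+J}{150}.
\]
The projector $\Pi_j$ acts only on $B_j$ and annihilates $\psi$. It therefore annihilates the restriction of $\psi$ to each subcube $\cF_j(x)$. Subcubes contained in $S$ contribute nothing to $\Pi_j\phi$, so $\|\Pi_j\phi\|^2\le\Pr_{x\sim\pi(\cdot\mid S)}[\cF_j(x)\not\subseteq S]$.
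\end{proof}

\subsection{Simultaneous Drops in Amplitude}
The events in the next lemma can be strongly dependent. To bound their intersection, we use that the two rows of a single-qubit unitary depend on one complex parameter, one holomorphically and the other antiholomorphically.

\begin{lemma}\label{lem:drop}
Let $T_1,\dots,T_m\subseteq[n]$ be disjoint, let $i_j\in T_j$, and let $0<\delta\le1/2$. Obtain $\psi$ from any fixed state by independent Haar rotations of the qubits $i_1,\dots,i_m$. Then, for every $x$,
\[
\Pr\big[\,|\psi(x+T_j)|<\delta\,|\psi(x+T_j+e_{i_j})|\ \text{ for all }j\,\big]\le(2^{12}m\delta)^m .
\]
\end{lemma}
\begin{proof}
Up to phases and a common normalization, row $x_{i_j}$ of the $j$th rotation is $(1,\zeta_j)$, and the other row is $(-\bar\zeta_j,1)$. The variable $\zeta_j\in\mathbb C$ has density at most one. Exchanging the columns inverts $\zeta_j$ and only changes the fixed state. At the cost of a factor $2^m$, we may therefore restrict to $|\zeta_j|\le1$ for all $j$.

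The sets are disjoint, so both strings in condition $j$ agree with $x$ at every other rotated qubit. The condition thus reads
\[
|\beta_j-\alpha_j\bar\zeta_j|<\delta\,|\alpha_j+\beta_j\zeta_j|,
\]
where $\alpha_j$ and $\beta_j$ are holomorphic polynomials of degree at most $m-1$ in the other variables. It implies $|\beta_j|<3|\alpha_j|$. Hence $\alpha_j\ne0$ and
\[
|\Phi_j(\zeta)|<4\delta,\qquad\text{where}\quad\Phi_j=\beta_j/\alpha_j-\bar\zeta_j .
\]

Regard $\Phi$ as a map into $\mathbb R^{2m}$, defined where all $\alpha_j\ne0$. Its derivative has the form $Gv=Mv-\bar v$, with $M$ complex linear. Thus
\[
Gv+i\,G(iv)=-2\bar v .
\]
Every real subspace of dimension $m+1$ contains a nonzero $v$ together with $iv$. So $G$ cannot strictly shrink every nonzero vector of such a subspace, and at least $m$ of its singular values are at least one. By Cauchy--Binet, the squares of its $m\times m$ minors sum to at least one. There are at most $16^m$ minors, so at each point one of them has absolute value at least $4^{-m}$.

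Fix a minor, and consider the part of the event where it is this large. Freeze the $m$ real variables outside its columns, which range over $[-1,1]^m$. Its rows define a map of the remaining $m$ variables into $[-4\delta,4\delta]^m$, with Jacobian at least $4^{-m}$ in absolute value.

After clearing the denominators $|\alpha_j|^2$, each fiber of this map consists of nondegenerate solutions of $m$ polynomial equations of degree at most $2m$. By B\'ezout's theorem, it has at most $(2m)^m$ points. The area formula bounds the volume of the slice by $4^m(2m)^m(8\delta)^m$. Multiplying by $2^m$ for the frozen variables, $16^m$ for the minors, and $2^m$ for the column exchanges proves the claim.
\end{proof}

\subsection{Conductance}
\begin{proof}[Proof of~\eqref{eq:cone}]
Call cell $j$ \emph{steep at $x$} if $|\psi(x+T)|<\delta|\psi(x+T+e_i)|$ for some $i\in T\subseteq B_j$. Let $b(x)$ be the largest number of steep cells with pairwise disjoint cones. At most $\Delta b(x)$ cells are steep at $x$.

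Fix data $(T_j,i_j)_{j\le m}$ as in Lemma~\ref{lem:drop}, and condition on the other rotations. Bound $\pi(x)$ by the mass of the subcube through $x$ in directions $i_1,\dots,i_m$. These masses do not depend on the remaining rotations, and their sum over $x$ is $2^m$. The set of $x$ at which all $m$ drops occur therefore has expected $\pi$-mass at most $(2^{13}m\delta)^m$.

There are at most $n\Lambda$ choices for each pair $(T_j,i_j)$, and $m\le n$. Hence
\[
\E\,\pi\{x:b(x)\ge m\}\le(2^{13}n^2\Lambda\delta)^m .
\]
Set $\lambda=300\Delta$ and $\delta=(2^{13}n^3\Lambda^{\lambda+1})^{-1}$. Then
\[
\E\sum_x\pi(x)\big(\Lambda^{\lambda b(x)}-1\big)\le\sum_{m\ge1}n^{-m}=\cO(1/n).
\]
With probability $1-\cO(1/n)$, both $\sum_x\pi(x)\Lambda^{\lambda b(x)}\le\Lambda$ and the conclusion of Lemma~\ref{lem:split} hold. Assume that they do.

Take any $S$ with $\pi(S)=\Lambda^{-J}\le1/2$, and let $\nu=\pi(\cdot\mid S)$. Then $\E_\nu\Lambda^{\lambda b}\le\Lambda^{1+J}$, so Jensen's inequality gives $\Delta\,\E_\nu b\le(1+J)/300$. Subtracting this from Lemma~\ref{lem:split} yields
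\[
\E_\nu\,\#\{j:\ \cF_j(x)\not\subseteq S\text{ and }j\text{ is not steep at }x\}\ge1/300 .
\]
For a pair $(x,j)$ counted here, every string of $\cF_j(x)$ has probability at least $\delta^{2\ell}\pi(x)$, by induction on its distance from $x$. This subcube contains a single-bit edge $(y,y')$ from $S$ to $S^c$, and
\[
\pi(y)P(y,y')\ge\delta^{2\ell}\pi(x)/(2n).
\]
Each edge arises from at most $n2^\ell=\Lambda$ pairs. The stationary flow out of $S$ is therefore at least $h\,\pi(S)$, where $h=\delta^{2\ell}/(600n\Lambda)$. Cheeger's inequality for reversible chains~\cite{LP} gives $\tau\le2/h^2=\Lambda^{\cO(\Delta\ell)}$.
\end{proof}

\end{document}
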